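# The Exact Complexity of Robust PATL Model Checking with Randomized Bounded-Memory Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

When the transition probabilities of a multi-agent system are only approximately known, a specification should hold for all of their admissible values. Berthon, Katoen, Mittelmann and Murano introduced this problem for probabilistic alternating-time temporal logic (PATL) with observation-based, bounded-memory strategies. They gave a $\Sigma_3^{\mathbb R}$ upper bound for randomized strategies and left lower bounds open. We determine the complexity for a fixed set of at least three agents, a unary memory bound and fully informed opponents.

With randomized strategies the problem is $\Pi_2^{\mathbb R}$-complete under each of their three notions of perturbation. Hardness holds with one parameter and a fixed formula, and also for $\varepsilon$-perturbations with any fixed rational $0<\varepsilon<1$. With deterministic strategies and a fixed positive number of parameters, the problem is $\Pi_2^{\mathsf P}$-complete. If one randomized strategy must serve all valuations of arbitrarily many parameters, it is $\mathsf P^{\Sigma_2^{\mathbb R}}$-complete.

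## 1 Introduction

Autonomous components often have to cooperate in an environment that they observe only in part and that behaves randomly. Alternating-time temporal logic [1] and its probabilistic extension PATL [10] express what coalitions of such components can enforce. The probabilities in the model are usually estimates, so a verdict is most useful when it survives changes to them.

Berthon, Katoen, Mittelmann and Murano [7] formalize this as *robust model checking*: does a PATL formula hold under every admissible valuation of the uncertain probabilities? They consider independent deviations of at most $\varepsilon$, a fixed number of parameters, and arbitrarily many parameters. Their most general theorem places the problem in $\Sigma_3^{\mathbb R}$, the third level of the real polynomial hierarchy. They prove no lower bounds and ask for them.

In this paper, we lower that bound to $\Pi_2^{\mathbb R}$ and prove a matching lower bound for all three kinds of uncertainty. Throughout, the set of agents is fixed and has at least three members, the memory bound is unary, and opponents are fully informed. Table 1 lists the results.

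| Uncertainty | Stated in [7] | Randomized strategies | Deterministic strategies |
|---|---|---|---|
| $\varepsilon$-perturbation, $0<\varepsilon<1$ | in $\Sigma_2^{\mathsf P}$ (det.) | $\Pi_2^{\mathbb R}$-complete | $\Pi_2^{\mathsf P}$-hard, in $\Pi_2^{\mathbb R}$ |
| Fixed number $m\ge1$ of parameters | in $\Sigma_2^{\mathsf P}$ (det.) | $\Pi_2^{\mathbb R}$-complete | $\Pi_2^{\mathsf P}$-complete |
| Unbounded | in $\Sigma_3^{\mathbb R}$ (rand.) | $\Pi_2^{\mathbb R}$-complete | $\Pi_2^{\mathsf P}$-hard, in $\Pi_2^{\mathbb R}$ |
| Unbounded, uniform reading | in $\Sigma_3^{\mathbb R}$ (rand.) | $\mathsf P^{\Sigma_2^{\mathbb R}}$-complete | not treated |

*Table 1. The first three rows are Theorems 6 and 8. The last row is Theorem 9.*

**Contribution.** Our main result is Theorem 6. It shows that, for randomized strategies, bounding the number of parameters does not help. Hardness needs only one parameter, occurring affinely at two states, and a fixed formula without nested coalition operators. With larger action sets, four fully observable states suffice (Corollary 7).

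We also separate two readings of robustness. The definition in [7] quantifies over valuations first, so strategies may depend on the valuation. The proofs there choose strategies first, which we call the *uniform* reading. The difference matters: by Theorem 8, the two $\Sigma_2^{\mathsf P}$ bounds cannot hold for the problem as defined unless the polynomial hierarchy collapses. Theorem 9 treats the uniform reading, so the $\Sigma_3^{\mathbb R}$ bound is replaced by a completeness result under either reading.

## 2 Related work

**Verification of stochastic MAS.** Belardinelli et al. study PATL with imperfect information, memoryless strategies and exact probabilities [5, 6]. For deterministic strategies, model checking is $\Delta_2^{\mathsf P}$-complete [5]. Hansen [16] shows that the minmax value of three-player games is $\exists\mathbb R$-complete. As in that work, we obtain multiplication from two agents who randomize independently against a third.

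**Interval and parametric MDPs.** Reachability in interval Markov chains is polynomial [9]. Junges et al. [17] prove $\exists\mathbb R$-completeness of several reachability problems for parametric Markov decision processes (MDPs), and NP upper bounds for a fixed number of parameters. Baier et al. [2] study PCTL on parametric Markov chains, including the univariate case.

**Robust strategy synthesis.** Suilen and Pérez [22] prove $\Sigma_2^{\mathbb R}$-completeness of the existence of a bounded randomized controller for a discounted, non-rectangular robust MDP. Engelen et al. [15] prove the same for portfolios of policies. These are the closest completeness results. In both, strategies are chosen before the model, the uncertainty set has unbounded dimension, and there is a single objective. The result of [22] is the counterpart of one coalition operator in Theorem 9.

**Techniques.** We start from the bounded complete problems of Schaefer and Štefankovič [20]. The ranking certificates of Lemma 1 are known; see [8, 17]. Generic linear perturbation is a standard tool of semialgebraic optimization [14], and replacing generic numbers by repeated squares follows Koiran [18]. The iterated formula in Theorem 9 adapts an idea of Laroussinie, Markey and Schnoebelen [19].

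## 3 Preliminaries

**Stochastic systems.** A system $\mathcal G$ has a finite set $S$ of states labeled with atomic propositions. Each agent has an observation function on $S$ and a nonempty set of legal actions at each state. A state $s$ and a legal joint action $\alpha$ determine a distribution $\delta(s,\alpha)$ on $S$, which we call a *row*.

**Strategies.** A $b$-bounded strategy has modes $Q=\{1,\dots,b\}$ and consists of three tables
$$\mathit{start}:O\to \mathrm{Dist}(Q),\qquad \mathit{act}:Q\times O\to \mathrm{Dist}(\mathit{Act}),\qquad \mathit{update}:Q\times O\to \mathrm{Dist}(Q),$$
where $O$ is the agent's set of observations. Only legal actions are played, and agents randomize independently. A strategy is *deterministic* if all table entries are $0$ or $1$.

Strategies for a coalition $C$ induce a *product MDP* on $S\times Q^C$, whose actions are the joint actions of the other agents. As in the proofs of [7], the opponents may use any policy of this MDP. This is what *fully informed* means. Our lower bounds do not use their knowledge of the modes.

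**Probabilistic ATL.** Formulas are given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid\langle\!\langle C\rangle\!\rangle^{\bowtie d}\psi,\qquad \psi::=\mathsf X\varphi\mid\varphi\,\mathsf U\,\varphi\mid\varphi\,\mathsf R\,\varphi,$$
with $d\in[0,1]$ rational and ${\bowtie}\in\{<,\le,\ge,>\}$. We use $\mathsf F$, $\mathsf G$, $\wedge$ and $\to$ as the usual abbreviations. We write $\mathcal G,s\models_b\langle\!\langle C\rangle\!\rangle^{\bowtie d}\psi$ if $C$ has $b$-bounded strategies such that, under every policy of the opponents, the probability of $\psi$ from $s$ is $\bowtie d$.

**Theory of the reals.** The classes $\Sigma_k^{\mathbb R}$ and $\Pi_k^{\mathbb R}$ consist of the problems reducible in polynomial time to the truth of real sentences with $k$ quantifier blocks, starting with $\exists$ and $\forall$ respectively. For an integer polynomial $f$, let
$$V(f)=\max_{x\in[-1,1]^n}\ \min_{y\in[-1,1]^n}f(x,y).$$

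**Fact A** (from [20, Corollary 1.3]). *Deciding whether $V(f)\le0$ is $\Pi_2^{\mathbb R}$-complete for $f$ of degree at most four.*

The cited result concerns $\forall\exists$-sentences over $[-1,1]$ whose matrix is a negation-free combination of non-strict inequalities. The form above follows by the usual transformation. Write the matrix as one inequality using $\min$ and $\max$. Its subterms are at most exponentially large, so each can be named by a scaled variable in $[-1,1]$. Express $w=\max(a,a')$ by $(w-a)(w-a')=0$, $w\ge a$, $w\ge a'$, and similarly for $\min$. Remove inequalities with bounded slack variables, and sum the squares of the resulting quadratic equations.

**Fact B** ([4, Chapter 14, in particular Theorem 14.16]). *Consider a formula with at most two quantifier blocks and $k\ge2$ variables in all, whose integer polynomials have degree at most $d\ge2$ and coefficients of at most $w$ bits. It is equivalent to a quantifier-free formula with degrees $d^{O(k^3)}$ and coefficients of $w\,d^{O(k^3)}$ bits. These bounds do not depend on the number of polynomials. For fixed $k$, such sentences are decidable in polynomial time.*

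We also use Cauchy's bound: if a nonzero integer polynomial has coefficients of absolute value below $2^D$, then its nonzero roots have absolute value at least $2^{-D}$. The interval $[V(f),\infty)$ is defined by a $\forall\exists$-formula, so its endpoint is a root of a nonzero polynomial supplied by Fact B. Hence, if $D=2^\kappa$ and $\kappa$ exceeds a suitable polynomial in the size of $f$,
$$V(f)>0\ \Longrightarrow\ V(f)\ge2^{-D}.\tag{1}$$

## 4 Robustness

**Parametric systems.** In a parametric system, the entries of $\delta$ are polynomials with rational coefficients in real parameters, and a finite set of polynomial constraints is given. A valuation $\nu$ is *admissible* if it meets the constraints and makes every row a distribution. It then yields a system $\mathcal G[\nu]$. The *$\varepsilon$-perturbation* of an ordinary system has one parameter for each entry of each row, including the zero entries. Each parameter must lie within $\varepsilon$ of the nominal entry.

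The bound $b$ and all exponents are written in unary, and coefficients in binary. Actions and propositions are part of the input. Since the set of agents is fixed, product MDPs have polynomial size.

**Definition** (from [7]). *Robust model checking* asks, given a parametric system $\mathcal G$, a state $s_0$, a formula $\varphi$ and a bound $b$, whether $\mathcal G[\nu],s_0\models_b\varphi$ for every admissible $\nu$.

**Definition.** In *uniform model checking*, formulas are evaluated on the parametric system itself. The formula $\langle\!\langle C\rangle\!\rangle^{\bowtie d}\psi$ holds at $s$ if $C$ has $b$-bounded strategies that give $\psi$ probability $\bowtie d$ under every admissible valuation and every policy. State subformulas of $\psi$ are evaluated in the same way.

**Example.** An agent has two actions, which lead to a goal with probabilities $1-\xi^2$ and $1-(1-\xi)^2$, where $\xi\in[0,1]$. The formula $\langle\!\langle 1\rangle\!\rangle^{\ge3/4}\mathsf X\,\mathit{goal}$ holds robustly. It fails uniformly, since every strategy achieves at most $1/2$ at $\xi=0$ or at $\xi=1$.

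## 5 Robust Model Checking of PATL

We first give three building blocks: a description of reachability values, a hard algebraic problem, and a game that checks inequalities. We then combine them.

### 5.1 Reachability

Consider a finite MDP with states $Z$, disjoint sets $T,B\subseteq Z$, and $\mathrm{opt}\in\{\min,\max\}$. Let $v^*$ be the vector of optimal probabilities of reaching $T$ while avoiding $B$. Write $(P_av)(z)=\sum_{z'}P(z,a,z')v(z')$. Given ranks $r\in\mathbb R^Z$, call an action *descending* at $z$ if it leads with positive probability to a state of smaller rank.

**Lemma 1** (cf. [8, 17]). *A vector $v\in[0,1]^Z$ equals $v^*$ if and only if there are ranks $r$ such that:*

1. *$v=1$ on $T$, $v=0$ on $B$, and $v(z)=\mathrm{opt}_a(P_av)(z)$ elsewhere;*
2. *at each $z\notin T$ with $v(z)>0$, every action is descending if $\mathrm{opt}=\min$, and some action $a$ with $(P_av)(z)=v(z)$ is descending if $\mathrm{opt}=\max$.*

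The proof is recalled in Appendix A.1. These conditions remain valid when a valuation or a strategy removes edges.

**Lemma 2.** *Robust model checking is in $\Pi_2^{\mathbb R}$, for randomized and for deterministic strategies.*

*Proof.* A *labeling* $\Lambda$ assigns a bit to each pair of a state subformula and a state. Fix a subformula $\chi=\langle\!\langle C\rangle\!\rangle^{\bowtie d}\psi$ and a state $s$. Given $\nu$, $\Lambda$ and strategy tables $\sigma$, evaluate $\psi$ with its arguments interpreted by $\Lambda$. Its *worst-case probability* is the minimum over policies if ${\bowtie}\in\{\ge,>\}$, and the maximum otherwise. This extremum is attained.

There is an existential formula $\mathrm{Opt}_{\chi,s}(\nu,\Lambda,\sigma,p)$ of polynomial size stating that $p$ is this probability. Indeed, the entries of the product MDP are polynomials in $\nu$ and $\sigma$. For $\mathsf X$ we take a one-step optimum. For $\mathsf U$ we use Lemma 1. For $\mathsf R$ we use $\varphi_1\mathsf R\varphi_2\equiv\neg(\neg\varphi_1\mathsf U\neg\varphi_2)$ and the opposite optimum. In each case we average over the initial modes. Therefore
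$$W_{\chi,s}(\nu,\Lambda)\ :=\ \exists\sigma\,\exists p\ \big(\sigma\text{ is valid}\wedge\mathrm{Opt}_{\chi,s}(\nu,\Lambda,\sigma,p)\wedge p\bowtie d\big)$$
is existential. For deterministic strategies, validity also requires entries in $\{0,1\}$.

By induction on subformulas, the true labeling of $\mathcal G[\nu]$ is the only one that respects the propositions and Boolean connectives and satisfies
$$\bigwedge_{\chi,s}\big(\Lambda(\chi,s)=0\vee W_{\chi,s}\big)\wedge\big(\Lambda(\chi,s)=1\vee\neg W_{\chi,s}\big).$$
The instance is negative exactly when there are an admissible $\nu$ and such a $\Lambda$ with $\Lambda(\varphi,s_0)=0$. The copies of $W_{\chi,s}$ have disjoint bound variables and are not nested. This condition is therefore an $\exists\forall$-sentence. ∎

### 5.2 Projections to a line

A *quadratic system* $E$ is a finite set of inequalities $q(z_1,\dots,z_N)\ge0$ with rational coefficients and degree at most two. For $K=[0,1]$ or $K=\{0,1\}$, let $\mathrm{Sol}_K(E)$ be its set of solutions in $K^N$.

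Equations and non-strict inequalities of bounded degree over a rational box can be *flattened* to a quadratic system. We rescale the variables to $[0,1]$ and name the monomials by new variables, defined by equations $z_i=z_jz_k$. The new variables lie in $[0,1]$ and are determined by the old ones.

The problem $\mathrm{Proj}(K)$ takes quadratic systems $E\subseteq E'$ and a linear form $\ell$ whose coefficients are nonnegative rationals of sum at most one. It asks whether
$$\ell(\mathrm{Sol}_K(E))=\ell(\mathrm{Sol}_K(E')).$$

**Lemma 3.** *$\mathrm{Proj}(\{0,1\})$ is $\Pi_2^{\mathsf P}$-hard, and $\mathrm{Proj}([0,1])$ is $\Pi_2^{\mathbb R}$-hard.*

The proof is in Appendix A.2. In the real case, one number has to identify a whole vector $x$. We add a small generic linear term to the max-min problem of Fact A. The value of a stationary point then determines its $x$-coordinates.

### 5.3 Checking inequalities by a game

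Agents 1 and 2 will hold vectors $z,z'\in[0,1]^N$. An *exit* is a state $e$ from which they win with a probability $p_e$ that does not depend on any strategy. A *term* is one of the following:

- a function $h(z_i,z'_k)$ that is affine in each argument and maps $[0,1]^2$ into $[-1,1]$;
- the number $2p_e-1$ for an exit $e$.

The coefficients of $h$ may be polynomials in the parameters, provided the bound holds for all admissible valuations. A *test* is an inequality $\theta\ge0$, where $\theta$ is a sum of terms.

Given a list of tests, add zero terms so that each has the same number $J$ of terms, and repeat tests so that their number is a power of two. The *arena* of the list works as follows.

1. Agent 3, who sees the state, walks down a complete binary tree whose leaves are the tests.
2. At a leaf, one of the $J$ terms is drawn uniformly. A term $2p_e-1$ leads to $e$.
3. A term $h(z_i,z'_k)$ leads to its own *query state*. There agent 1 observes $i$, agent 2 observes $k$, and each plays a bit.
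4. The four pairs of bits $(\alpha,\beta)$ lead to four distinct states. From these, the play enters the winning sink $\mathit{goal}$ with probability $(1+h(\alpha,\beta))/2$, and the sink $\mathit{fail}$ otherwise.

Outside query states, agents 1 and 2 observe a blank symbol. An agent has a single legal action wherever no choice was described.

**Lemma 4.** *Let the play start at the root.*

*(a) Strategies of agents 1 and 2, with any amount of memory, determine vectors $z,z'$ independent of the valuation, with the following property. If agent 3 walks to the test $\theta$, the winning probability is $\frac12+\frac{\theta(z,z')}{2J}$.*

*(b) Every pair $z,z'$ arises from memoryless strategies. For these, the same expression gives the winning probability conditional on reaching $\theta$, under any policy.*

*In both parts, deterministic strategies correspond to Boolean vectors.*

*Proof.* All query states have the same depth. Before its query, an agent thus sees a fixed number of blanks. Let $z_i$ be the probability that agent 1 plays $1$ after these blanks and the observation $i$. Define $z'_k$ likewise for agent 2. When agent 3 follows a fixed path, the two bits are independent. As $h$ is affine in each argument, its expectation is $h(z_i,z'_k)$. Averaging over the terms gives (a). For (b), the agents play $1$ with probabilities $z_i$ and $z'_k$. Agent 3 has no choice after the leaf. ∎

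So the coalition can guarantee probability $1/2$ exactly when some pair $z,z'$ passes all tests.

For a quadratic system $E$, let $\mathrm{Tests}(E)$ contain $\pm(z_i-z'_i)\ge0$ for each $i$. Let it also contain every inequality of $E$, with each product $z_iz_k$ replaced by $z_iz'_k$, scaled so that all coefficients lie in $[-1,1]$. A pair passes these tests if and only if $z=z'$ and $z$ solves $E$.

### 5.4 The complexity of robustness

The lower bounds use the fixed formula
$$\varphi^\star=\big(\langle\!\langle 1,2\rangle\!\rangle^{\ge1/2}\,\mathsf F(\mathit{goal}\vee\mathit{extra})\big)\ \to\ \big(\langle\!\langle 1,2\rangle\!\rangle^{\ge1/2}\,\mathsf F\,\mathit{goal}\big).$$

**Lemma 5.** *Fix $b\ge1$. Let $K=[0,1]$ for randomized strategies and $K=\{0,1\}$ for deterministic ones. Then $\mathrm{Proj}(K)$ reduces in polynomial time to robust model checking with three agents and two actions, in each of two cases:*

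*(a) one parameter and the formula $\varphi^\star$;*

*(b) $\varepsilon$-perturbations, for any fixed rational $0<\varepsilon<1$.*

*Proof.* Let $(E,E',\ell)$ be an instance, and let $\eta\in(0,1]$ be rational. Take two exits $e_+,e_-$ that move to $\mathit{goal}$ with probabilities $p_+,p_-$, and otherwise to $\mathit{fail}$. Build the arena of $\mathrm{Tests}(E')$ together with
$$(2p_+-1)-\eta\,\ell(z)\ge0,\qquad(2p_--1)+\eta\,\ell(z)\ge0.$$
These two tests say that $\ell(z)$ lies in the possibly empty interval
$$I=\big[(1-2p_-)/\eta,\ (2p_+-1)/\eta\big].$$
Label the leaves that come from $E'\setminus E$ with $\mathit{extra}$. For the first operator of $\varphi^\star$, these leaves are won at once. By Lemma 4, $\varphi^\star$ holds at the root if and only if
$$\ell(\mathrm{Sol}_K(E))\cap I\ne\emptyset\ \Longrightarrow\ \ell(\mathrm{Sol}_K(E'))\cap I\neq\emptyset.\tag{2}$$
If the projections are equal, (2) holds for all $p_+,p_-$. Otherwise some $t\in[0,1]$ lies in the first projection only. Then $p_\pm=(1\pm\eta t)/2$ gives $I=\{t\}$, and (2) fails.

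For (a), take $\eta=1$ and $p_\pm=(1\pm\xi)/2$, with one parameter $\xi\in[0,1]$.

For (b), take $\eta=\varepsilon$ and nominal values $p_\pm=1/2$. Now every row can be perturbed, and new edges can appear. We let the formula discard the unwanted perturbations. Give each state $s$ its own proposition $\mathit{at}_s$, and define $H_s$ as follows.

- If $s$ is an exit, $H_s=\langle\!\langle\emptyset\rangle\!\rangle^{\ge1}\mathsf X(\mathit{at}_{\mathit{goal}}\vee\mathit{at}_{\mathit{fail}})$.
- If $s$ is any other state with one joint action, and $\mu$ is its nominal row, then $H_s=\bigwedge_{s'}\langle\!\langle\emptyset\rangle\!\rangle^{\ge\mu(s')}\mathsf X\,\mathit{at}_{s'}$.
- If $s$ is an inner tree node or a query state, then $H_s=\bigwedge_{s'}\langle\!\langle1,2,3\rangle\!\rangle^{\ge1}\mathsf X\,\mathit{at}_{s'}$, where $s'$ ranges over the nominal successors of $s$.

At a state $s$ other than an exit, $H_s$ holds exactly when all rows of $s$ are nominal. In the second case, this is because rows sum to one. In the third, each successor $s'$ belongs to exactly one joint action. Any other joint action reaches $s'$ with probability at most $\varepsilon<1$. So probability one is achievable exactly when the row of that action is unchanged.

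Let $H=\langle\!\langle\emptyset\rangle\!\rangle^{\ge1}\mathsf G\bigwedge_s(\mathit{at}_s\to H_s)$, and check $H\to\varphi^\star$ at the root. The uniformly random policy gives every finite path positive probability. So if $H$ holds, every reachable state $s$ satisfies $H_s$. The reachable part is then that of the arena for some $p_+,p_-$. Hence equal projections make $H\to\varphi^\star$ true under every perturbation.

If the projections differ, set $p_\pm=(1\pm\varepsilon t)/2$ with $t$ as above, and change nothing else. This perturbation is admissible, satisfies $H$ and falsifies $\varphi^\star$. ∎

We can now state the main result.

**Theorem 6.** *With randomized strategies, robust model checking of PATL is $\Pi_2^{\mathbb R}$-complete for each of the following classes:*

1. *$\varepsilon$-perturbations, for any fixed rational $0<\varepsilon<1$;*
2. *systems with at most $m$ parameters, for any fixed $m\ge1$;*
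3. *arbitrary parametric systems.*

*Hardness holds for every fixed $b\ge1$, with three agents and two actions. In cases 2 and 3 it holds for the formula $\varphi^\star$.*

*Proof.* Membership is Lemma 2. Hardness follows from Lemmas 3 and 5. ∎

Partial observation can be traded for a larger set of actions.

**Corollary 7.** *With randomized strategies and unbounded action sets, the problem is $\Pi_2^{\mathbb R}$-hard for fully observable systems with four states and one parameter. The formula is $\varphi^\star$ with $\mathsf F$ replaced by $\mathsf X$.*

*Proof.* Take the tests of Lemma 5(a), with $2p_\pm-1=\pm\xi$, and add $1-z_i\ge0$ for each $i$. At the initial state, agents 1 and 2 play distributions $\pi,\pi'$ on $\{0,\dots,N\}$, and agent 3 simultaneously names a test. Put $z_i=N\pi_i$ and $z'_i=N\pi'_i$ for $i\ge1$. Every vector of $[0,1]^N$ is obtained in this way.

Each test is affine in $\pi$ and in $\pi'$. After scaling, it reads $\sum_{i,k}\pi_i\pi'_kM_{ik}(\xi)\ge0$, with $|M_{ik}|\le1$ on $[0,1]$. On actions $i,k$ and this test, the play enters $\mathit{goal}$ with probability $(1+M_{ik}(\xi))/2$. Otherwise it enters a sink labeled $\mathit{extra}$ if the test comes from $E'\setminus E$, and $\mathit{fail}$ if not. As in Lemma 4, the formula expresses (2). ∎

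For deterministic strategies, fixing the number of parameters brings the problem into the polynomial hierarchy.

**Theorem 8.** *With deterministic strategies and at most $m$ parameters, for fixed $m\ge1$, robust model checking is $\Pi_2^{\mathsf P}$-complete. For arbitrary parametric systems, and for $\varepsilon$-perturbations with fixed rational $0<\varepsilon<1$, it is $\Pi_2^{\mathsf P}$-hard and in $\Pi_2^{\mathbb R}$.*

Finally, we turn to the uniform reading.

**Theorem 9.** *With randomized strategies and arbitrarily many parameters, uniform model checking is $\mathsf P^{\Sigma_2^{\mathbb R}}$-complete. Hardness holds for every fixed $b\ge1$, with three agents and two actions.*

These two theorems are proved in Appendices A.3 and A.4.

## 6 Conclusion

For a fixed set of at least three agents, unary memory bounds and fully informed opponents, robust PATL model checking with randomized strategies is $\Pi_2^{\mathbb R}$-complete under all three notions of perturbation. Two uncertain binary transitions already account for the full complexity.

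Some neighboring cases are not settled here. For deterministic strategies with $\varepsilon$-perturbations or unboundedly many parameters, a gap remains between $\Pi_2^{\mathsf P}$ and $\Pi_2^{\mathbb R}$. Under the uniform reading, we have classified only the case of randomized strategies and arbitrarily many parameters.

## A Appendix

### A.1 Proof of Lemma 1

The vector $v^*$ is the least solution of condition 1 in $[0,1]^Z$, and some memoryless deterministic policy attains it at all states [3, Section 10.6].

Suppose that both conditions hold. Then $v\ge v^*$. Let $Z_+=\{z\notin T:v(z)>0\}$. For $\min$, let $\tau$ be an optimal memoryless deterministic policy. For $\max$, let $\tau$ choose the actions given by condition 2. In both cases $v\le P_\tau v$ on $Z_+$.

From every state of $Z_+$, a path of decreasing ranks leaves $Z_+$, so the chain induced by $\tau$ leaves $Z_+$ almost surely. Thus, for $z\in Z_+$, $v(z)$ is at most the expectation of $v$ at the first state outside $Z_+$. This is the probability of leaving into $T$, which is at most $v^*(z)$. Hence $v=v^*$.

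Conversely, let $v=v^*$. For $\max$, take an optimal memoryless deterministic policy. Rank each state of positive value by the length of a shortest path to $T$ that avoids $B$ in the induced chain.

For $\min$, let $T_0=T$. Obtain $T_{k+1}$ from $T_k$ by adding the states outside $B$ at which every action has a successor in $T_k$. At a state outside $B\cup\bigcup_kT_k$, some action surely stays outside $\bigcup_kT_k$. So $v^*=0$ outside $\bigcup_kT_k$. Rank each state of $\bigcup_kT_k$ by the least $k$ for which it lies in $T_k$.

In both cases, give the remaining states rank $|Z|+1$. Condition 2 follows. ∎

### A.2 Proof of Lemma 3

**The Boolean case.** Deciding $\forall u\,\exists w\,\Phi(u,w)$, with $\Phi$ in conjunctive normal form, is $\Pi_2^{\mathsf P}$-hard [21]. Take $E=\emptyset$, let $E'$ express the clauses as linear inequalities, and put $\ell=\sum_i2^{-i}u_i$. Since $\ell$ determines $u$, the projections are equal exactly when the sentence is true.

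**The real case.** Let $f$ be as in Fact A, and put $g(x)=\min_{y\in[-1,1]^n}f(x,y)$. For $c\in\mathbb R^n$, a *$c$-stationary tuple* consists of points $x,y^0,\dots,y^n\in[-1,1]^n$, weights $\lambda_0,\dots,\lambda_n\ge0$ of sum one, and a *value* $t$, such that
$$t=f(x,y^j)+c\cdot x\quad\text{for all }j,\tag{3}$$
$$\big(1-(y^j_k)^2\big)\,\partial_{y_k}f(x,y^j)=0\quad\text{for all }j,k,\tag{4}$$
$$(1-x_i^2)\Big(c_i+\sum_j\lambda_j\,\partial_{x_i}f(x,y^j)\Big)=0\quad\text{for all }i.\tag{5}$$

**Step 1: every maximizer of $g(x)+c\cdot x$ on $[-1,1]^n$ extends to a $c$-stationary tuple.**

Let $x$ be a maximizer, and let $Y$ be the compact set of minimizers of $f(x,\cdot)$. Every point of $Y$ satisfies (4). Let $I=\{i:|x_i|<1\}$, and consider the compact convex set
$$\Gamma=\mathrm{conv}\big\{(c_i+\partial_{x_i}f(x,y))_{i\in I}:y\in Y\big\}.$$
Suppose that $0\notin\Gamma$. By separation, some direction $u$ supported on $I$ satisfies $\min_{y\in Y}u\cdot(c+\nabla_xf(x,y))>0$. By Danskin's theorem [12], this minimum is the one-sided derivative of $g(x)+c\cdot x$ in direction $u$. A small step in that direction stays in the cube, which contradicts maximality.

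So $0\in\Gamma$. Carathéodory's theorem gives $y^0,\dots,y^n\in Y$ and weights satisfying (5). Equation (3) holds with $t=g(x)+c\cdot x$.

**Step 2: for generic $c$, the value determines $x$.**

Let $\mathcal B$ be the set of $c$ for which two $c$-stationary tuples have the same value and different $x$-components. We show that $\mathcal B$ has empty interior.

Consider a $C^1$ map that assigns a $c$-stationary tuple to each $c$ in an open set. Where $|y^j_k|=1$, the function $y^j_k$ has an extremum, so $dy^j_k=0$. Elsewhere, (4) gives $\partial_{y_k}f(x,y^j)=0$. In both cases $\partial_{y_k}f(x,y^j)\,dy^j_k=0$. Differentiating (3) therefore gives, for every $j$,
$$dt=\sum_i\big(c_i+\partial_{x_i}f(x,y^j)\big)\,dx_i+x\cdot dc.$$
Average these identities with the weights $\lambda_j$. Where $|x_i|<1$, the coefficient of $dx_i$ vanishes by (5). Where $|x_i|=1$, we have $dx_i=0$. Hence
$$\nabla t(c)=x(c).\tag{6}$$

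Now suppose that $\mathcal B$ contains an open ball. By semialgebraic choice, some semialgebraic map selects a witnessing pair of tuples for every $c$ in the ball. Such a map is $C^1$ on a nonempty open subset; see [11, 13] for both facts. On that subset the two value functions agree. By (6), so do the two $x$-components, a contradiction.

**Step 3: an explicit generic vector.**

The set $\mathcal B$ has an existential definition of polynomial size and bounded degree. By Fact B, we can compute a polynomially bounded $\kappa$ such that $D=2^\kappa$ has the following properties:

- $\mathcal B$ has a quantifier-free definition by integer polynomials of degree below $D$, with coefficients of absolute value below $2^D$;
- (1) holds, and $2^D>2n$.

Every point of $\mathcal B$ is a zero of some nonzero polynomial $P$ in this definition. Otherwise all signs would be constant near that point, and it would be interior to $\mathcal B$.

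Put $c_i=4^{-D^i}$ for $i=1,\dots,n$. For any such $P$, consider
$$\widetilde P(X)=P(X,X^D,\dots,X^{D^{n-1}}).$$
Distinct monomials of $P$ become distinct powers of $X$. So $\widetilde P$ is nonzero and has the same coefficients as $P$. As $0<4^{-D}<2^{-D}$, Cauchy's bound gives $P(c)=\widetilde P(4^{-D})\ne0$. Thus $c\notin\mathcal B$.

This vector is defined by polynomially many quadratic equations:
$$\gamma_0=\tfrac14,\qquad\gamma_{j+1}=\gamma_j^2\quad(0\le j<n\kappa),\qquad c_i=\gamma_{i\kappa}.\tag{7}$$

**Step 4: the reduction.**

Let $E$ express (7) and the definition of a $c$-stationary tuple. Let $t$ range over $[-M,M]$, where $M$ is $n$ plus the sum of the absolute values of the coefficients of $f$. Include a further, unconstrained point $\bar y\in[-1,1]^n$. Let $E'$ add the inequality $f(x,\bar y)\le0$. Flatten both systems, placing all definitions of monomials in $E$. Let $\ell$ be the variable that represents $t$ after rescaling.

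If $V(f)\le0$, every $x$ has a $\bar y$ with $f(x,\bar y)\le0$. Every stationary tuple then extends to a solution of $E'$, so the projections are equal.

If $V(f)>0$, let $x^*$ maximize $g(x)+c\cdot x$. By (1),
$$g(x^*)\ \ge\ V(f)-2\sum_ic_i\ \ge\ 2^{-D}-2n\,4^{-D}\ >\ 0.$$
By Step 1, $x^*$ belongs to a stationary tuple, whose value $t^*$ gives a point of the first projection. Since $c\notin\mathcal B$, every stationary tuple of value $t^*$ has $x=x^*$. No $\bar y$ satisfies $f(x^*,\bar y)\le0$, so this point is missing from the second projection. ∎

### A.3 Proof of Theorem 8

Lemmas 2, 3 and 5 give all claims except membership in $\Pi_2^{\mathsf P}$ for fixed $m$. We show that a violating valuation can be taken to have a short description, and can be checked with an NP oracle.

**Truth depends on the signs of small polynomials.** Fix deterministic coalition strategies and a memoryless deterministic policy of the product MDP. They induce a Markov chain whose matrix $P$ has polynomial entries. For an until objective, let $T$ be the target and $Z_+$ the set of other states from which the objective has positive probability. The set $Z_+$ is determined by the truth sets of the two arguments and the signs of the entries. On $Z_+$, the probabilities form the unique solution of
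$$(\mathrm{Id}-P_{Z_+,Z_+})\,v=P_{Z_+,T}\,\mathbf 1.$$
Cramer's rule gives $v(z)=\Delta_z/\Delta$. Since $m$ is fixed, these determinants have polynomial size and can be computed in polynomial time by interpolation.

Let $\mathcal P$ consist of the following polynomials, where $d$ ranges over the thresholds in $\varphi$:

- the constraint polynomials, the transition entries, and each row sum minus one;
- each partial row sum minus $d$;
- $\Delta$, $\Delta_z-d\Delta$ and $\Delta_z-(1-d)\Delta$, for all coalitions, all strategies and policies as above, all disjoint $Z_+,T$, and all $z\in Z_+$.

This family is finite, and each member has polynomial degree and bit size. The signs of $\mathcal P$ at $\nu$ determine whether $\nu$ is admissible. Worst cases are attained by memoryless deterministic policies. So, by induction on subformulas, the signs also determine the truth of $\varphi$ in $\mathcal G[\nu]$.

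**Short valuations.** Let $Y\subseteq\mathbb R^m$ be a nonempty set defined by prescribing all signs of $\mathcal P$. By Fact B, its projection to the first coordinate is defined by univariate polynomials of polynomial degree and bit size. The projection contains either a root of a nonzero one, or a whole component of the complement of these roots. In the second case it contains a rational of polynomial size, by the root separation and Cauchy bounds [4, Chapter 10].

Fix the first coordinate to such a number, specified by an integer polynomial and an isolating interval, and repeat for the next coordinate. After $m$ rounds, we have a point of $Y$ with a description of polynomial size. Such descriptions can be validated in polynomial time. Signs of polynomials at the point can be computed in polynomial time by the last part of Fact B.

**The algorithm.** To refute an instance, guess such a valuation and check that it is admissible. Then label the states bottom-up, with one NP query for each coalition subformula and state.

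For $\mathsf U$ and $\mathsf R$, the query guesses deterministic tables, a memoryless deterministic policy, and integer ranks at most $|Z|+1$. It computes the probability vector of that policy as above, using the complementary until objective for $\mathsf R$. It then checks the conditions of Lemma 1 and the threshold by sign tests. For $\mathsf X$, it guesses the tables and checks every action of the opponents.

The complement of the problem is thus in $\mathsf{NP}^{\mathsf{NP}}$. ∎

### A.4 Proof of Theorem 9

**Membership.** Label the states bottom-up. Once the labeling $\Lambda$ of the smaller subformulas is known, $\chi=\langle\!\langle C\rangle\!\rangle^{\bowtie d}\psi$ holds uniformly at $s$ if and only if
$$\exists\sigma\ \Big(\sigma\text{ is valid}\ \wedge\ \forall\nu\,\forall p\ \big((\nu\text{ is admissible}\wedge\mathrm{Opt}_{\chi,s}(\nu,\Lambda,\sigma,p))\to p\bowtie d\big)\Big).$$
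As $\mathrm{Opt}_{\chi,s}$ is existential, this is a $\Sigma_2^{\mathbb R}$ query.

**Hardness.** Fix a polynomial-time machine with a $\Sigma_2^{\mathbb R}$ oracle, and an input. By Fact A and padding, we may assume that it asks exactly $k$ queries "$V(f_j)>0$?". Each $f_j$ has degree at most four, $2n$ variables and coefficients of at most $n$ bits, where $k$ and $n$ are polynomially bounded. Let $\beta_j\in\{0,1\}$ be the answers. By appending a trivial query, we may assume that the output is $\beta_k$.

The coefficients of $f_j$ are computed from $\beta_1,\dots,\beta_{j-1}$ by a circuit of NAND gates and constants, constructible in polynomial time. Represent each coefficient as a difference of two binary numbers, so that it is a linear form in the output gates. By (1), there is a common $D=2^\kappa$ such that $\beta_j=1$ if and only if $V(f_j)\ge4^{-D}$.

*The system.* The parameters are $y\in[-1,1]^n$. For each $j$ there is an arena with root $\rho_j$, and there are two states $e_j^+,e_j^-$ labeled $\mathit{exit}$. The transitions $e_j^+\to e_j^-\to\rho_j$ have probability one.

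The variables of arena $j$ represent a point $x\in[-1,1]^n$, inputs $u_1,\dots,u_{j-1}$, the gates of the $j$th circuit, the chain $\gamma_0,\dots,\gamma_\kappa$ of (7), and the required monomials. The arena has three kinds of tests.

1. It contains $\mathrm{Tests}(E_j)$, where $E_j$ defines the gates, the chain and the monomials. A NAND gate $a$ with inputs $a',a''$ is defined by $a=1-a'a''$.
2. For each $i<j$, it contains $(2p_{e_i^+}-1)+(1-2u_i)\ge0$ and $(2p_{e_i^-}-1)+(2u_i-1)\ge0$. Together these say that $1-p_{e_i^-}\le u_i\le p_{e_i^+}$.
3. It contains $f_j(x,y)-\gamma_\kappa\ge0$, with the coefficients of $f_j$ read from the gates. This is affine in the monomial variables, with coefficients polynomial in $y$. We scale it so that all terms lie in $[-1,1]$.

Suppose that $p_{e_i^+}=\beta_i$ and $p_{e_i^-}=1-\beta_i$ for all $i<j$. Then the tests force $u_i=\beta_i$, the correct gate values, and $\gamma_\kappa=4^{-D}$. By Lemma 4, the coalition has strategies guaranteeing $1/2$ from $\rho_j$ under all valuations exactly when some $x$ satisfies $f_j(x,y)\ge4^{-D}$ for all $y$. This is the case exactly when $\beta_j=1$.

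*The formula.* Define
$$\mathrm{Win}(\chi)=\langle\!\langle1,2\rangle\!\rangle^{\ge1/2}\big(\neg\mathit{exit}\ \mathsf U\ (\mathit{goal}\vee(\mathit{exit}\wedge\chi))\big),$$
$$\chi_0=\top,\qquad\chi_{t+1}=\neg\langle\!\langle\emptyset\rangle\!\rangle^{\ge1}\mathsf X\,\mathrm{Win}(\chi_t).$$
Each step uses $\chi_t$ once, so $\chi_t$ has size $O(t)$. The objective of $\mathrm{Win}(\chi)$ is decided as soon as an exit $e$ is reached, and $p_e$ is the truth value of $\chi$ at $e$. In particular, $\mathrm{Win}(\chi)$ and $\chi$ agree at exits.

We prove two statements by induction on $j$:

- for $t\ge2j-1$, $\chi_t$ holds at $e_j^-$ if and only if $\beta_j=0$;
- for $t\ge2j$, $\chi_t$ holds at $e_j^+$ if and only if $\beta_j=1$.

If $t\ge2j-1$, the induction hypothesis gives $\chi_{t-1}$ the required values at all $e_i^\pm$ with $i<j$. Hence $\mathrm{Win}(\chi_{t-1})$ holds at $\rho_j$ exactly when $\beta_j=1$, which proves the first statement. Next, $\chi_t$ holds at $e_j^+$ exactly when $\chi_{t-1}$ fails at $e_j^-$, which proves the second.

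The machine therefore accepts if and only if $\chi_{2k}$ holds uniformly at $e_k^+$. ∎
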